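# Generalized Qualitative Probability: a short proof of the representation theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann's representation theorem states that every non-trivial generalized qualitative probability is defined by conditional preferences satisfying his postulates (Q1)–(Q6). A complete proof is given from a single short cancellation lemma. The preferences are described by the lifting rule of Dubois, Fargier and Prade, restricted to the conditioning event, and no theory of negligible events has to be developed.

## 1 INTRODUCTION

In [Lehmann, 1996], Lehmann relaxed the postulates of [Savage, 1954] so that acts may be incomparable and one event may be negligible with respect to another. He called the resulting orderings of events *generalized qualitative probabilities* and described them by four axioms. His main result, Theorem 1 there, says that these axioms are complete: an ordering that satisfies them comes from preferences that satisfy the postulates.

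His route goes through a negligibility relation $\ll$ between arbitrary events, and its central step is that $\ll$ is modular. His Lemmas 14 and 15 list nineteen properties, most of which are said to be needed for the theorem. Their proofs are omitted, and the verification of the postulates is deferred to a full version. We know of no complete published proof.

The proof below replaces that development with one lemma and carries out the whole verification. It rests on three observations.

- The preferences can be defined by a single inequality: given $D$, compare the part of $D$ where $f$ does at least as well as $g$ with the part where $g$ does at least as well as $f$. This is the *lifting rule* of [Dubois *et al.*, 1997], with a different conditioning. There the complement of $D$ is added to both sides, and here it is removed. The rule is studied further in [Fargier and Perny, 1999], which closes by suggesting a connection with Lehmann's work.

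- Both papers show that the rule can produce cycles, but the examples use at least three consequences. With two consequences, transitivity takes only one further cancellation once the rule has been unfolded.

- Given transitivity, an act may be changed on one event at a time. The two postulates about unions of events then reduce to adding and cancelling a common term.

The preferences obtained coincide with those Lehmann proposed. The use of two consequences is his, as is the intermediate act in the last step, which appears in the proof of his Lemma 3. What is new is the verification. No result of the papers cited is assumed.

Sections 2 and 3 recall the definitions, and Section 4 contains the entire proof. Section 5, which the proof does not use, treats the converse.

## 2 PREFERENCES AMONG ACTS

The framework is that of [Lehmann, 1996]. Fix a non-empty set $S$ of states, whose subsets are the events. The notation $A+B$ stands for $A\cup B$ and carries the assumption that $A$ and $B$ are disjoint. An act is a map from $S$ to a set $F$ of consequences, and a consequence is identified with the corresponding constant act. We write $f=_A g$ when $f$ and $g$ agree on $A$.

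A *preference structure* assigns to each event $A$ a relation $\le_A$ on acts, with symmetric part $\sim_A$ and strict part $<_A$.

**Definition 1** *Call $A$ null if $f\le_A g$ for all acts $f,g$. For disjoint $A,B$, write $A\,\mathcal N B$ if the relations $\le_{A+B}$ and $\le_B$ coincide.*

The postulates are the following.

(**Q1**) Each $\le_A$ is transitive.

(**Q2**) If $f=_A g$, then $f\sim_A g$.

(**Q3**) If $f\le_A g$ and $f\sim_B g$, then $f\le_{A+B}g$.

(**Q4**) If $f\le_{A+B}g$ and $f\sim_B g$, then $f\le_A g$ or $A\,\mathcal N B$.

(**Q5**) If constants $c,d$ satisfy $c\le_A d$ for a non-null $A$, then $c\le_B d$ for every $B$.

(**Q6**) Some constants $c,d$ satisfy $d<c$.

Here $d<c$ means that $d<_A c$ for some event $A$, and hence, by (Q5), for every non-null one. Reflexivity, Lehmann's (Q0), is contained in (Q2).

## 3 ORDERINGS OF EVENTS

Let $w_A^{c,d}$ be the act equal to $c$ on $A$ and to $d$ elsewhere.

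**Definition 2** *The relation on events defined by a preference structure is given by: $A\le B$ iff $w_A^{c,d}\le_{A\cup B}w_B^{c,d}$ whenever $d<c$.*

The structure has property (R) if this comparison has the same outcome for all pairs $d<c$.

**Definition 3** *A generalized qualitative probability (g.q.p.) is a reflexive, transitive relation $\le$ on events such that:*

(**G1**) *if $A\le B$, then $A+C\le B+C$;*

(**G2**) *if $A+C\le B+C$, then $A\le B$ or $B+C\le C$;*

(**G3**) *if $A\le B$ and $A+B\le A$, then $B\le\emptyset$;*

(**G4**) *$\emptyset\le A$ for every $A$.*

*It is non-trivial if $S\not\le\emptyset$.*

If $A\subseteq B$, adding $A$ to both sides of $\emptyset\le B-A$ gives $A\le B$. We therefore mix $\subseteq$ and $\le$ freely in chains of inequalities.

Non-triviality excludes just one relation, the one under which all events are equivalent. The exclusion is tacit in Lehmann's statement of the theorem, and it is forced. Indeed, (Q6) supplies $d<_A c$ for some $A$, whereas $A\le\emptyset$ would give $c\le_A d$, by (Q1) and (Q2).

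## 4 CANCELLATION AND REPRESENTATION

Throughout this section $\le$ is a g.q.p. The only lemma needed says when a common term may be cancelled.

**Lemma 1** *Suppose $A+C\le B+C$, and let $U=A\cup B$.*

*(a) Either $A\le B$ or $U+C\le C$.*

*(b) If $C\le U$, then $A\le B$.*

**Proof:** (a) If $A\not\le B$, then $B+C\le C$ by (G2). Adding $A-B$ to both sides gives the first step of
$$U+C\le (A-B)+C\subseteq A+C\le B+C\le C.$$
(b) By (a) we may assume $U+C\le C$. As $C\le U$, (G3) gives $U\le\emptyset$, so $A\subseteq U\le\emptyset\le B$. ∎

**Theorem 1** *Every non-trivial g.q.p. is defined by a preference structure that satisfies (Q1)–(Q6) and (R).*

**Proof:** Take $F=\{0,1\}$, put $[f\ge g]_D=\{s\in D\mid f(s)\ge g(s)\}$, and define
$$f\le_D g\quad\text{iff}\quad [f\ge g]_D\le[g\ge f]_D. \tag{1}$$

*(Q2), (Q5), (Q6), (R) and the relation defined.* If $f=_D g$, both events in (1) equal $D$, which gives (Q2). The comparison $0\le_D1$ reads $\emptyset\le D$ and always holds. The comparison $1\le_D0$ reads $D\le\emptyset$. When it holds, all subsets of $D$ are equivalent, so $D$ is null. This gives (Q5).

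Since $S\not\le\emptyset$, we have $0<1$, and there is no other strict pair. This gives (Q6) and (R). For $f=w_A^{1,0}$, $g=w_B^{1,0}$ and $D=A\cup B$, the two events in (1) are $A$ and $B$. Hence the structure defines $\le$.

*(Q1).* Let $X,Y,Z$ be the subsets of $D$ on which $f,g,h$, respectively, equal $1$, and let $W=D-(X\cup Y)$. Then $f\le_D g$ reads $X+W\le Y+W$, and
$$f\le_D g\quad\text{iff}\quad X\le Y\ \text{ or }\ D\le D-X. \tag{2}$$
From left to right, this follows from Lemma 1(a), since $W\subseteq D-X$. From right to left, use (G1) in the first case and $X+W\subseteq D\le D-X\subseteq Y+W$ in the second.

Now suppose $f\le_D g\le_D h$, and apply (2) to each pair of acts. If $D\le D-X$, or if $X\le Y\le Z$, then $f\le_D h$. In the remaining case $D\le D-Y$, so
$$(D-Y)+Y=D\le D-Y\subseteq X+W\le W+Y.$$
Since $Y\subseteq D\le D-Y$, Lemma 1(b) cancels $Y$ and leaves $D-Y\le W$. Thus $D\le D-Y\le W\subseteq D-X$, and again $f\le_D h$.

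*(Q3) and (Q4).* Let $D=A+B$ and let $f,g$ be any acts. Put $A_f=[f\ge g]_A$ and $A_g=[g\ge f]_A$, and define $B_f,B_g$ likewise. Then $A_f\cup A_g=A$ and $B_f\cup B_g=B$. Let $h$ equal $g$ on $A$ and $f$ elsewhere. Rule (1) gives
$$\begin{aligned}
f\le_A g&\ \text{ iff }\ A_f\le A_g, &\qquad f\le_D h&\ \text{ iff }\ A_f+B\le A_g+B,\\
f\le_B g&\ \text{ iff }\ B_f\le B_g, &\qquad h\le_D g&\ \text{ iff }\ B_f+A\le B_g+A,
\end{aligned}$$
and the same equivalences with the inequalities reversed.

Suppose $f\sim_B g$. Then $h\sim_D g$ by (G1). By (Q1), $f\le_D g$ is therefore equivalent to $A_f+B\le A_g+B$. By (G1), this inequality follows from $f\le_A g$, which proves (Q3). By Lemma 1(a), it implies $f\le_A g$ or $D\le B$.

To obtain (Q4), it remains to show that $D\le B$ implies $A\,\mathcal N B$. Assume $D\le B$, with $f,g$ again arbitrary. The events $A_f+B$ and $A_g+B$ lie between $B$ and $D$, so they are equivalent and $f\sim_D h$. By (Q1), $f\le_D g$ is therefore equivalent to $B_f+A\le B_g+A$. Since $A\subseteq D\le B$, Lemma 1(b) and (G1) show that this is equivalent to $B_f\le B_g$, that is, to $f\le_B g$. ∎

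## 5 FURTHER RESULTS

### 5.1 COMPARISON WITH LEHMANN'S CONSTRUCTION

In the notation of (2), Lehmann puts $f\le_D g$ when $X\le Y$ or $X\ll D$. For $X\subseteq D$, his $X\ll D$ means that $D\not\le\emptyset$ and $D\le D-X$. If $D\le\emptyset$, then $X\le Y$ holds in any case. So (2) shows that his preferences are those given by (1), and the proof above supplies the verification he deferred.

Only finite Boolean operations were used. The proof therefore applies unchanged to any algebra of events, with acts required to be measurable.

### 5.2 FROM PREFERENCES TO EVENTS

The converse of Theorem 1 is the subject of Lemmas 8–13 in [Lehmann, 1996]. The proof of the last of these uses the following property without justification.

(**H**) If $B$ is null and $A\subseteq B$, then $A$ is null.

This property does not follow from (Q1)–(Q6), and the converse fails without it. Take $S=\{x,y,z\}$ and $F=\{0,1\}$. Given an event that contains $z$, compare acts by their values at $z$. Given $\{x\}$, compare them at $x$. Let $\emptyset$, $\{y\}$ and $\{x,y\}$ be null. Each $\le_{A+B}$ coincides with $\le_A$ or with $\le_B$, which gives (Q3) and (Q4), and the other postulates are immediate. Yet $\{x\}\le\{x,y\}\le\emptyset$ while $\{x\}\not\le\emptyset$, so the relation defined is not transitive.

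The structure built in Theorem 1 satisfies (H), since its null events are those with $D\le\emptyset$. Including (H) makes the characterization exact.

**Theorem 2** *A relation on events is a non-trivial g.q.p. iff it is defined by a preference structure satisfying (Q1)–(Q6) and (H).*

**Proof:** One direction has just been noted. For the other, take such a structure. By (Q1) and (Q2), a comparison given $E$ depends only on the values of the acts on $E$. By (Q2)–(Q4),
$$\text{if } f=_E g,\text{ then}\qquad f\le_{U+E}g\quad\text{iff}\quad f\le_U g\ \text{ or }\ U\,\mathcal N E. \tag{3}$$
For a pair $d<c$, write $w_A$ for $w_A^{c,d}$. By (Q5), $d\le_E c$ always holds, and $c\le_E d$ holds only for null $E$. The first fact gives (G4). Reflexivity follows from (Q2), (G1) follows from (3), and non-triviality was shown in Section 3.

*Transitivity.* Let $A\le B\le C$, fix $d<c$, and put $U=A\cup C$ and $E=B-U$. By (3), $w_A\le_{U+E}w_B\le_{U+E}w_C$. By (Q1) and (3), either $w_A\le_U w_C$, as required, or $U\,\mathcal N E$. In the latter case $w_B\le_E w_C$, that is, $c\le_E d$. Then $E$ is null, hence so is $U+E$, and so is $U$ by (H). Again $w_A\le_U w_C$.

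*(G2).* Let $A+C\le B+C$ and $A\not\le B$, and put $U=A\cup B$. Applying (3) with a pair $d<c$ that witnesses $A\not\le B$ gives $U\,\mathcal N C$. For every pair, $w_{U+C}=_C w_C$. Hence $B+C\subseteq U+C\le C$.

*(G3).* This step follows Lehmann's proof of his Lemma 13. Let $A\le B$ and $A+B\le A$, and fix $d<c$. Applying (3) to $w_{A+B}\le_{A+B}w_A$ shows that $B$ is null or $B\,\mathcal N A$. In the latter case, $w_A\le_{A+B}w_B$ gives $c\le_A d$. Then $A$ is null, hence so is $A+B$, and so is $B$ by (H). In both cases $B\le\emptyset$. ∎
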